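# THE EXACT ITERATED LOGARITHM CONSTANT FOR LINEAR COMBINATIONS OF UNIFORM ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

Let $T_n$ be a linear combination of uniform order statistics whose cumulative coefficients are the cell averages of a fixed bounded function $B$. By a theorem of Miao and Ma, $T_n$ satisfies the moderate deviation principle at every moderate speed $b_n^2$, with the variance $\sigma^2$ of $B$. We determine how far this Gaussian behavior extends to the whole sequence $(T_n)$. The constant in the law of the iterated logarithm is $\sigma+\tau$, where $\tau\in[0,\infty]$ is an explicit functional of the Haar coefficients of $B$. The classical law holds if and only if the squared $L^2$ modulus of continuity of $B$ is $o(\log\log(1/\delta)/\log(1/\delta))$, and it fails for an explicit continuous $B$. The moderate deviation principle extends to the maximum over sample sizes between $n$ and $2n$, for all bounded $B$, if and only if $\liminf b_n^2/\log n>0$.

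*Keywords:* linear combinations of order statistics, moderate deviation, law of the iterated logarithm, uniform spacings, generalized random energy model

*Classification:* 62G30, 60F15, 60F10

## 1. INTRODUCTION

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and let $U_{n,1}\le\dots\le U_{n,n}$ be the first $n$ of them in increasing order. Put $U_{n,0}=0$, $U_{n,n+1}=1$ and $D_{n,k}=U_{n,k+1}-U_{n,k}$. For a bounded measurable $f$ on $[0,1]$, let $f_{n,k}$ be its average over the cell $[\frac{k}{n+1},\frac{k+1}{n+1}]$. We study the L-statistics

$$T_n(f)=\sum_{k=0}^n f_{n,k}D_{n,k}=f_{n,n}+\sum_{i=1}^n(f_{n,i-1}-f_{n,i})U_{n,i}.\tag{1.1}$$

Their mean is $\int f$, and we set $Z_n(f)=\sqrt{n+1}\,(T_n(f)-\int f)$. Throughout, $B$ is a bounded weight function with $\sigma^2=\int B^2-(\int B)^2>0$.

Three groups of earlier results are relevant. *Central limit theorem:* Hecker [11] characterized the coefficients for which linear combinations of uniform order statistics are asymptotically normal. *Moderate deviations:* Gao and Zhao [9] treated L-statistics with a score function by the delta method. For uniform samples, Miao and Ma [15, Theorem 3.1] needed no smoothness of the coefficients. Their theorem gives, for every bounded $B$ and $r>0$,

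$$\lim_{n\to\infty}\frac1{b_n^2}\log\mathbb P\big(|Z_n(B)|>rb_n\big)=-\frac{r^2}{2\sigma^2}\qquad\text{if } b_n\to\infty,\ b_n=o(\sqrt n).\tag{1.2}$$

*Law of the iterated logarithm:* Wellner [16], Li et al. [14] and Li et al. [13] obtained such laws for general parent distributions. Their score functions correspond to weights $B$ of locally bounded variation. For sums over moving windows, rates between the iterated and the single logarithm were studied by Gut et al. [10].

Taking $b_n^2=2\log\log n$ in (1.2) suggests that smoothness is also unnecessary for the law of the iterated logarithm. We show that this is false. For every bounded $B$ we compute $\limsup Z_n(B)/\sqrt{2\log\log n}$, and we find the exact condition under which it equals $\sigma$. We also find the exact range of speeds in which (1.2) can be strengthened, for all bounded $B$, to a maximal form.

The extra fluctuations come from the drift of the ranks. When $\Delta$ observations are added, the relative rank of a spacing moves by about $\sqrt\Delta/n$. The contribution of the part of $B$ at scale $2^{-j}$ is therefore renewed after about $n^24^{-j}$ observations. The scales between $n^{-1/2}$ and $n^{-1}$ form a hierarchy as in Derrida's generalized random energy model [8]. Our correction term is a discrete form of the ground state energy of that model; see Bovier and Kurkova [6] and Addario-Berry and Maillard [1, (1.1)–(1.2)].

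Section 2 collects the lemmas, Section 3 contains the main theorems, and Section 4 gives examples.

## 2. KNOWN FACTS AND AUXILIARY LEMMAS

In this section we normalize $|B|\le1$. Let $P_j$ be the operator of averaging over the dyadic intervals of length $2^{-j}$, and let $P_\infty$ be the identity. Put

$$B^{a,b}=P_bB-P_aB,\qquad e_j=\|B-P_jB\|_2^2,\qquad d_j=e_{j-1}-e_j.$$

Thus $|B^{a,b}|\le2$, $\|B^{a,b}\|_2^2=e_a-e_b$ and $e_j\downarrow0$. Define

$$\Gamma(a,b)=\max\Big\{\sum_{a<j\le b}x_j\sqrt{d_j}\ :\ x_j\ge0,\ \sum_{a<i\le j}x_i^2\le j-a\ \text{ for } a<j\le b\Big\},$$

$$\Gamma_m=\Gamma(m,2m),\qquad \kappa=\sqrt{2\log4},\qquad \tau=\limsup_{m\to\infty}\frac{\kappa\,\Gamma_m}{\sqrt{2\log m}}.\tag{2.1}$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$, uniformly in the other parameters. This property is preserved by intersections of polynomially many events. The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$.

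We use the inequalities of Hoeffding and Azuma [5, 12]. With $S_n(f)=\sum_{i\le n}(\int f-f(U_i))$, Bernstein's maximal inequality gives, for $|f|\le2$ with variance at most $s^2$,

$$\mathbb P\Big(\max_{k\le n}|S_k(f)|>s\sqrt{2nx}+2x\Big)\le2e^{-x}.\tag{2.2}$$

If $|f|\le2$ and $P_jf=0$, then $|\int_0^tf|\le2^{1-j}$ for all $t$, and hence

$$\Big|\sum_{k\le i}f_{n,k}\Big|\le(n+1)2^{1-j},\qquad |f_{n,i}|\le(n+1)2^{2-j}.\tag{2.3}$$

Recall that $(D_{n,k})_k$ has the law of $(E_k/\Sigma)_k$, where $E_0,\dots,E_n$ are independent standard exponential variables. Their sum $\Sigma$ is independent of these ratios. The first lemma is a finite-sample form of the computation in [15].

**Lemma 2.1.** For $a\in\mathbb R^{n+1}$ and $x>0$,

$$\mathbb P\Big(\Big|\sum_ka_k\big((n+1)D_{n,k}-1\big)\Big|>|a|\sqrt{2x}+2|a|_\infty x\Big)\le2e^{-x}.$$

In particular, $|Z_n(f)|\le\|f\|_2\sqrt{2x}+2\|f\|_\infty x/\sqrt n$ with probability at least $1-2e^{-x}$.

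*Proof.* Centering $a$ leaves the sum unchanged, does not increase $|a|$, and at most doubles $|a|_\infty$. For centered $a$ and $0<\lambda<1/|a|_\infty$, Jensen's inequality in the variable $\Sigma$ gives

$$\mathbb Ee^{\lambda(n+1)\sum a_kD_{n,k}}\le\prod_k\frac1{1-\lambda a_k}\le\exp\frac{\lambda^2|a|^2}{2(1-\lambda|a|_\infty)}.$$

Apply Chernoff's bound to $\pm a$, as in [5, Section 2.4]. □

The coarse part of $B$ is handled by Bahadur's argument [3]. Write

$$I_m=[4^m,4^{m+1})\cap\mathbb Z,\qquad W_n=Z_n\big(B^{\lfloor m/4\rfloor,\infty}\big)\quad(n\in I_m).$$

**Lemma 2.2.** For $n\in I_m$, w.o.p.,

$$Z_n(B)=\frac{S_n(B)}{\sqrt n}+W_n-\frac{S_n(B^{\lfloor m/4\rfloor,\infty})}{\sqrt n}+O(n^{-1/10}).\tag{2.4}$$

Consequently, almost surely,

$$Z_n(B)=S_n(B)/\sqrt n+W_n+o\big(\sqrt{\log\log n}\big).\tag{2.5}$$

*Proof.* Let $G_n$ be the empirical distribution function. The function $Q_n(t)=T_n(1_{[0,t]})$ interpolates the order statistics linearly, so $|G_n(Q_n(t))-t|\le1/n$. By Lemma 2.1, $|Q_n(t)-t|\le Cn^{-1/2}\log n$ w.o.p.

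Apply (2.2) to indicators of intervals with endpoints in $n^{-1}\mathbb Z$. It shows that w.o.p. $G_n(u)-u$ oscillates by $O(n^{-3/4}\log^2n)$ on every interval of length $Cn^{-1/2}\log n$. Hence, w.o.p.,

$$Z_n(1_{[0,t]})=S_n(1_{[0,t]})/\sqrt n+O(n^{-1/4}\log^2n).$$

The function $P_{\lfloor m/4\rfloor}B$ is a combination of at most $n^{1/8}$ such indicators with bounded coefficients. This gives (2.4). For (2.5), use (2.2) with $x=2\log m$ and $s^2=e_{\lfloor m/4\rfloor}\to0$, and then the Borel–Cantelli lemma. □

We next compare two sample sizes $n\le n'$. Let $R_{n,n'}(i)$ be the number of $U_1,\dots,U_n$ among the $i$ smallest of $U_1,\dots,U_{n'}$. This is a nondecreasing map of $\{0,\dots,n'\}$ onto $\{0,\dots,n\}$. It depends only on the ranks, so it is independent of the spacings $D_{n',i}$. Moreover,

$$T_n(f)=\sum_{i=0}^{n'}f_{n,R_{n,n'}(i)}D_{n',i}.\tag{2.6}$$

**Lemma 2.3.** Let $n<n'\le2n$, $\Delta=n'-n$, $R=R_{n,n'}$ and $\theta=2^j\sqrt\Delta/n$. Let $|f|,|g|\le2$ and $\int f=0$. The following hold w.o.p., with an absolute constant $C$.

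1. $\big|\sum_if_{n,R(i)}\big|\le C\sqrt\Delta\log n$.
2. If $P_jf=f$, then $|Z_n(f)-Z_{n'}(f)|\le C\big(\sqrt\theta+\sqrt{\Delta/n}\big)\log^2n$.
3. If $P_jf=0$ and $2^j\le n$, then $\big|\sum_if_{n,R(i)}\,g_{n',i}\big|\le Cn\theta^{-1/2}\log n$.

*Proof.* (1) Since $\sum_kf_{n,k}=0$, the sum equals $\sum_{n<l\le n'}f_{n,nG_n(U_l)}$. Given $U_1,\dots,U_n$, its terms are independent and bounded, with mean $T_n(f)$. By Lemma 2.1, $T_n(f)=O(n^{-1/2}\log n)$ w.o.p. Hoeffding's inequality gives the claim.

(2) The function $H(i)=i-R(i)$ counts the elements not exceeding $i$ of a uniform random $\Delta$-subset of $\{1,\dots,n'\}$. By Hoeffding's inequality for sampling without replacement, w.o.p.

$$|R(i)/n-i/n'|\le\sqrt\Delta\,(\log n)/n\quad\text{for all } i.$$

Then $a_i=f_{n,R(i)}-f_{n',i}$ vanishes unless $i/n'$ is within $C\sqrt\Delta(\log n)/n$ of a multiple of $2^{-j}$. Thus $|a|^2\le Cn\theta\log n$. By (2.6),

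$$(n'+1)\big(T_n(f)-T_{n'}(f)\big)=\sum_ia_i\big((n'+1)D_{n',i}-1\big)+\sum_if_{n,R(i)}.$$

Bound the first sum by Lemma 2.1, conditionally on the ranks and with $x=\log^2n$. Bound the second by (1). Changing the normalization from $\sqrt{n'+1}$ to $\sqrt{n+1}$ costs $O(\Delta n^{-1}\log n)$.

(3) We may assume $\theta\ge1$, and we have $\theta\le\sqrt n$. Put $f_{n,k}=0$ for $k\notin[0,n]$, which preserves (2.3). Replace $H$ by a random walk with Bernoulli steps of mean $q=\Delta/n'\le1/2$. The original law is recovered by conditioning on $H(n')=\Delta$, an event of probability at least $1/(n'+1)$. It therefore suffices to treat the walk.

A binomial $(t,q)$ variable $Y$ is unimodal, with atoms at most $C/\sqrt{tq}$. Summation by parts and (2.3) give, for all integers $k$,

$$|\mathbb Ef_{n,k-Y}|\le\frac{Cn2^{-j}}{\sqrt{tq}}\le\frac{C'}\theta\sqrt{\frac nt}.$$

Cut $\{1,\dots,n'\}$ into $O(\theta)$ consecutive blocks of length at most $2n/\theta$. Given the walk before a block, the sum over that block has conditional mean $O(n\theta^{-3/2})$, by the last display. The sum itself is $O(n/\theta)$. The conditional means thus add up to $O(n\theta^{-1/2})$. By Azuma's inequality the remaining martingale is $O(n\theta^{-1/2}\log n)$ w.o.p. The term $i=0$ is bounded. □

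**Lemma 2.4.** (1) Let $a'\le a\le b$ and $t\ge0$. If $x_j\ge0$ and $\sum_{a'<i\le j}x_i^2\le(j-a)_++t$ for $a'<j\le b$, then

$$\sum_{a'<j\le b}x_j\sqrt{d_j}\le\Gamma(a,b)+\sqrt{t(e_{a'}-e_b)}.$$

(2) For $m\le a\le2m$ and for all large $j$,

$$(a-m)(e_a-e_{2m})\le\Gamma_m^2\le m(e_m-e_{2m}),\qquad j(e_j-e_{2j})\le C\max_{j/2\le m\le j}\Gamma_m^2.\tag{2.7}$$

(3) We have $\tau<\infty$ if and only if $e_j=O(j^{-1}\log j)$, and $\tau=0$ if and only if $e_j=o(j^{-1}\log j)$.

*Proof.* (1) Define $y_j\ge0$ by $\sum_{i\le j}y_i^2=(\sum_{i\le j}x_i^2-t)_+$. Then $y_j\le x_j$, $y_j=0$ for $j\le a$, and $y$ is admissible for $\Gamma(a,b)$. Also $\sum(x_j-y_j)^2\le\sum(x_j^2-y_j^2)\le t$. Now use the Cauchy–Schwarz inequality.

(2) The upper bound on $\Gamma_m$ is again Cauchy–Schwarz. For the lower bound, take $x_j$ proportional to $\sqrt{d_j}\,1_{j>a}$ with $\sum x_j^2=a-m$. For the last inequality, cover $(j,2j]$ by the three intervals $(\lceil3m/2\rceil,2m]$ with $m=j,\lfloor0.8j\rfloor,\lfloor0.65j\rfloor$.

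(3) Use (2.7) and $e_j=\sum_{i\ge0}(e_{2^ij}-e_{2^{i+1}j})$. □

The next lemma is the known lower bound for the generalized random energy model [6, 8]. We include a proof because we need uniformity in the variances.

**Lemma 2.5.** Fix $h\ge1$. Attach independent standard normal variables $\eta_w$ to the words $w$ of lengths $1,\dots,h$ over $\{0,\dots,L-1\}$. There are numbers $\varepsilon_L\to0$ such that, for all $\alpha,y\in[0,\infty)^h$ with $\sum_{i\le k}y_i^2\le k$ for every $k$,

$$\mathbb E\max_s\sum_{k=1}^h\alpha_k\eta_{s_1\dots s_k}\ge\sqrt{2\log L}\,\big(\langle\alpha,y\rangle-\varepsilon_L|\alpha|\big).$$

*Proof.* By compactness it suffices to treat one fixed $y$ for which all the constraints are strict. Let $N_k$ count the words of length $k$ with $\eta_{s_1\dots s_i}\ge y_i\sqrt{2\log L}$ for all $i\le k$, and put $N_0=1$. Given $N_{k-1}$, the variable $N_k$ is binomial with parameters $LN_{k-1}$ and $L^{-y_k^2+o(1)}$. By induction and Chebyshev's inequality,

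$$\log N_k/\log L\to k-\sum_{i\le k}y_i^2>0\quad\text{in probability}.$$

On $\{N_h\ge1\}$ the maximum is at least $\sqrt{2\log L}\,\langle\alpha,y\rangle$. On the complement, bound it below by the value at one fixed word, which contributes $o(|\alpha|)$ to the expectation. □

The following lemma combines three standard tools. Its second step follows Chatterjee [7].

**Lemma 2.6.** Let $(u_s)$ be at most $M$ vectors in $\mathbb R^{M+1}$, $M\ge2$, with $|u_s|_\infty\le2/\sqrt M$ and $|u_s|\le\rho$. Let $(Y_s)$ be a centered Gaussian family with $\mathbb E(Y_s-Y_{s'})^2\le|u_s-u_{s'}|^2+\varepsilon^2$. Put $\xi=(E_i-1)_{0\le i\le M}$. Then, with probability at least $1-Ce^{-ct}$,

$$\max_s\langle u_s,\xi\rangle\ge\mathbb E\max_sY_s-\varepsilon\sqrt{\log M}-CM^{-1/6}\log M-t\rho,$$

where $C,c>0$ are absolute constants.

*Proof.* The Sudakov–Fernique inequality [2, Theorem 2.2.3] says that, of two centered Gaussian families, the one with larger increment variances has the larger expected maximum. Let $\zeta$ be a standard normal vector, and add independent $N(0,\varepsilon^2/2)$ variables to the $\langle u_s,\zeta\rangle$. This gives

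$$\mathbb E\max_sY_s\le\mathbb E\max_s\langle u_s,\zeta\rangle+\varepsilon\sqrt{\log M}.$$

With $\beta=M^{1/6}$, the function $F(z)=\beta^{-1}\log\sum_se^{\beta\langle u_s,z\rangle}$ is within $\beta^{-1}\log M$ of the maximum, and $|\partial_i^3F|\le C\beta^2M^{-3/2}$. Exchanging coordinates one at a time gives $|\mathbb EF(\xi)-\mathbb EF(\zeta)|\le CM^{-1/6}$.

Finally, a $\rho$-Lipschitz function of $\xi$ deviates from its mean by more than $t\rho$ with probability at most $Ce^{-ct}$; see [4]. □

We can now estimate $W_n$. Fix an integer $K\ge20$ and write

$$p=\lfloor m/K\rfloor,\qquad j_k=m+kp,\qquad v_m=e_{\lfloor m/4\rfloor}-e_{4m}.$$

In the next two proofs, constants may depend on $K$. A quantity is called *negligible* if it is uniformly $O(e^{-cm})$ for some $c>0$.

**Lemma 2.7.** Almost surely, for all large $m$,

$$\max_{n\in I_m}|W_n|\le\kappa\Gamma_{m+p}+4\sqrt{pv_m}+1.$$

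*Proof.* Put $f^0=B^{\lfloor m/4\rfloor,m}$ and $f^k=B^{j_{k-1},j_k}$ for $1\le k\le K+2$. We have $2m+2p-K<j_{K+2}\le2m+2p$. By (2.3) and Lemma 2.1, $W_n-\sum_kZ_n(f^k)$ is negligible w.o.p.

Fix $k\in\{0,\dots,K+2\}$. Let $\mathcal G_k$ be the set of multiples of $\max(1,4^{m-(k+1)p})$ in $I_m$. It has at most $3\cdot4^{(k+1)p}$ points. Put $\beta_i=\|f^i\|_2+1/m$, and let $u$ be a unit vector in $\mathbb R^{k+1}$. By orthogonality, $f=\sum_{i\le k}u_if^i/\beta_i$ satisfies $\|f\|_2\le1$, and $\|f\|_\infty=O(m)$. Lemma 2.1 with $x=(k+2)p\log4$ gives

$$\max_{n\in\mathcal G_k}|Z_n(f)|\le\kappa\sqrt{(k+2)p}+o(1),\tag{2.8}$$

except with probability $O(4^{-p})$.

Compare any other $n\in I_m$ with the preceding grid point, using Lemma 2.3(2) with $j=j_k$. Here $\theta\le2^{-p}$ and $\Delta/n\le4^{-p}$. So w.o.p. each $Z_n(f^i)$, $i\le k$, changes negligibly, and (2.8) extends to $I_m$.

Let $u$ run through a sufficiently fine finite net, depending only on $K$. We conclude that almost surely, for large $m$ and all $n\in I_m$, the numbers $y_i=|Z_n(f^i)|/(\kappa\beta_i)$ satisfy

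$$\sum_{i\le k}y_i^2\le(k+3)p\qquad(0\le k\le K+2).$$

For $j$ among the levels of $f^k$, put $x_j=y_k\sqrt{d_j}/\|f^k\|_2$, with $0/0=0$. Put $x_j=0$ for other $j$. Then

$$|W_n|\le\kappa\sum_jx_j\sqrt{d_j}+o(1),\qquad\sum_{i\le j}x_i^2\le(j-m-p)_++5p.$$

Apply Lemma 2.4(1) with $a=m+p$ and $b=2a$, and note that $\kappa\sqrt5<4$. □

**Lemma 2.8.** Let $M=M_m$ be deterministic integers such that $J_m=[M-4^{m-p},M]\cap\mathbb Z\subset I_m$. Almost surely, for all large $m$ and all $l\in[m-3p,m-p]$,

$$\max_{n\in J_m}W_n\ge\kappa\Gamma_l-6\sqrt{pv_m}-1.$$

*Proof.* *Step 1: a common set of spacings.* For $n\in J_m$ and $|\varphi|\le2$, define $u_n(\varphi)\in\mathbb R^{M+1}$ by

$$u_n(\varphi)_i=\varphi_{n,R_{n,M}(i)}/\sqrt{M+1}.$$

For $n\le n'$ in $J_m$ we have $R_{n,M}=R_{n,n'}\circ R_{n',M}$, and $R_{n',M}$ is onto. Hence, for $|\varphi|,|\psi|\le2$,

$$\langle u_n(\varphi),u_{n'}(\psi)\rangle=\frac1{n'+1}\sum_{i=0}^{n'}\varphi_{n,R_{n,n'}(i)}\psi_{n',i}+O(4^{-p}).\tag{2.9}$$

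Let $f=B^{\lfloor m/4\rfloor,\infty}$. By (2.9), and by (2.3) applied to $B^{4m,\infty}$,

$$|u_n(f)|\le\sqrt{v_m}+O(2^{-p}).\tag{2.10}$$

Enlarging the probability space, write $D_{M,i}=(1+\xi_i)/\Sigma$, with $\xi$ as in Lemma 2.6 and independent of the ranks. By (2.6),

$$\langle u_n(f),\xi\rangle=\frac{\Sigma}{\sqrt{(M+1)(n+1)}}\,W_n-\sum_iu_n(f)_i.$$

W.o.p. $W_n=O(m)$, its coefficient differs negligibly from $1$, and the last sum is negligible by Lemma 2.3(1). So $W_n-\langle u_n(f),\xi\rangle$ is negligible w.o.p.

*Step 2: a tree of sample sizes.* Put $h=K-5$, $L=4^p/2$ and $\Delta_k=4^{m-(k+1)p}$. For $s\in\{0,\dots,L-1\}^h$ let

$$n(s)=M-\sum_{k\le h}s_k\Delta_k\in J_m.$$

Suppose that two words first differ at position $k$, and let $n<n'$ be their sample sizes. Then $n'-n\ge\Delta_k/2$. Put $g=B^{j_{k+3},j_{K-1}}$. We claim that w.o.p., up to a negligible error,

$$|u_n(f)-u_{n'}(f)|^2\ge2\|g\|_2^2.\tag{2.11}$$

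The function $g$ is constant on all but at most $2^{j_{K-1}}\le4^m2^{-p}$ cells, and $\int fg=\|g\|_2^2$. By (2.9), both $\langle u_n(f),u_n(g)\rangle$ and $|u_n(g)|^2$ equal $\|g\|_2^2+O(2^{-p})$. The same holds for $n'$.

For the mixed products, apply Lemma 2.3(3) with $j=j_{k+2}$, for which $\theta\ge2^p/6$. It shows that w.o.p.

$$\langle u_n(g),u_{n'}(f)\rangle,\qquad\langle u_n(g),u_{n'}(g)\rangle,\qquad\langle u_n(B^{j_{k+2},\infty}),u_{n'}(g)\rangle$$

are negligible. The remaining part of $f$ is $\varphi=B^{\lfloor m/4\rfloor,j_{k+2}}$. Since $R_{n,n'}$ is monotone, the sequence $\varphi_{n,R_{n,n'}(i)}$ has total variation $O(2^{j_{k+2}})$. By (2.3), the partial sums of $g_{n',i}$ are $O(4^m2^{-j_{k+3}})$. Summation by parts in (2.9) gives $\langle u_n(\varphi),u_{n'}(g)\rangle=O(2^{-p})$.

Now set $F=u_n(f)-u_{n'}(f)$ and $G=u_n(g)-u_{n'}(g)$. Both $\langle F,G\rangle$ and $|G|^2$ differ negligibly from $2\|g\|_2^2$. The inequality $|F|^2\ge2\langle F,G\rangle-|G|^2$ proves (2.11).

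*Step 3: comparison.* Put $\alpha_k=\|B^{j_{k+3},j_{k+4}}\|_2$ and $Y_s=\sum_{k\le h}\alpha_k\eta_{s_1\dots s_k}$. The right side of (2.11) is exactly $\mathbb E(Y_s-Y_{s'})^2$. Condition on ranks for which (2.11) holds for all pairs. Lemma 2.6 with $t=\sqrt p$, together with Step 1, gives

$$\max_{n\in J_m}W_n\ge\mathbb E\max_sY_s-\sqrt{pv_m}-o(1),$$

outside events whose probabilities are summable in $m$.

Let $x$ attain $\Gamma(j_4,j_{K-1})$, and put $y_k^2=p^{-1}\sum_{j_{k+3}<j\le j_{k+4}}x_j^2$. Then $y$ is admissible in Lemma 2.5, and $\sqrt p\,\langle\alpha,y\rangle\ge\Gamma(j_4,j_{K-1})$ by Cauchy–Schwarz. Since $|\alpha|^2\le v_m$ and $2\log L\sim\kappa^2p$,

$$\mathbb E\max_sY_s\ge\kappa\Gamma(j_4,j_{K-1})-o(\sqrt{pv_m}).$$

For large $m$ we have $2l\le j_{K-1}$ and $j_4-l\le7p$. Lemma 2.4(1) then gives $\Gamma_l\le\Gamma(j_4,j_{K-1})+\sqrt{7pv_m}$. As $1+\kappa\sqrt7<6$, the lemma follows. □

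## 3. ITERATED LOGARITHM AND MAXIMAL MODERATE DEVIATIONS FOR UNIFORM SAMPLES

We first compute the constant in the law of the iterated logarithm. The statements below are invariant under rescaling of $B$, so the proofs keep the normalization $|B|\le1$.

**Theorem 3.1.** Let $B$ be bounded and measurable, and let $\tau\in[0,\infty]$ be given by (2.1). Almost surely, for either sign,

$$\limsup_{n\to\infty}\frac{\pm Z_n(B)}{\sqrt{2\log\log n}}=\sigma+\tau.$$

*Proof.* Since $-B$ has the same $\sigma$ and $\tau$, we treat the plus sign. Write $S_n=S_n(B)$, and note that $\log\log n\sim\log m$ on $I_m$. The constants $C_0,C_1$ below do not depend on $K$.

*Upper bound.* We may assume $\tau<\infty$. By Lemma 2.4(3), $pv_m\le C_0K^{-1}\log m$. By (2.5), Lemma 2.7 and the Hartman–Wintner theorem, the upper limit is at most $\sigma+\tau+C_1K^{-1/2}$. Let $K\to\infty$.

*Lower bound.* We first choose an infinite set $\mathcal L$ of integers along which

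$$\frac{\kappa\Gamma_l}{\sqrt{2\log l}}\to\tau,\qquad l\,(e_{\lfloor l/4\rfloor}-e_{8l})\le C_0(\Gamma_l^2+\log l).\tag{3.1}$$

If $\tau<\infty$, the second condition is automatic by Lemma 2.4(3).

If $\tau=\infty$, the sequence $w_m=\Gamma_m^2/\log m$ is unbounded and is $O(m)$. Given $m_0$, let $l$ maximize $w_m\min(m/m_0,m_0/m)^2$ over $m\ge2$. Then $w_l\ge w_{m_0}$, and $w_m\le\max(m/l,l/m)^2w_l$ for all $m\ge2$. Let $w_{m_0}\to\infty$. The last inequality in (2.7), used with $j=2^i\lfloor l/4\rfloor$ for $0\le i\le5$, gives (3.1).

Fix $K$ and put $M_m=2\cdot4^m$. Let $\mathcal M$ be the set of integers in the intervals $[(1+2/K)l,(1+3/K)l]$, $l\in\mathcal L$. For large $m\in\mathcal M$ and the corresponding $l$, we have

$$m-3p\le l\le m-p,\qquad pv_m\le2C_0K^{-1}(\Gamma_l^2+\log l).$$

For large $K$, Lemma 2.8 therefore gives, almost surely,

$$\liminf_{m\in\mathcal M}\ \max_{n\in J_m}\frac{W_n}{\sqrt{2\log m}}\ge(1-C_1K^{-1/2})\tau-C_1K^{-1/2}.\tag{3.2}$$

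It remains to show that $S_n$ reaches its own upper limit along these windows. Fix $\varepsilon\in(0,1)$ and an integer $q\ge1$. The events

$$S_{M_m}-S_{M_{m-q}}\ge(1-\varepsilon)\sigma\sqrt{2(M_m-M_{m-q})\log m},\qquad m\in\mathcal M\cap q\mathbb Z,$$

are independent. By the moderate deviation principle for bounded independent summands, their probabilities are $m^{-(1-\varepsilon)^2+o(1)}$. Each interval of $\mathcal M$ has length proportional to its position, so these probabilities have an infinite sum. Hence infinitely many of the events occur.

The Hartman–Wintner theorem gives $|S_{M_{m-q}}|\le(1+o(1))2^{-q}\sigma\sqrt{2M_m\log m}$. Letting $q\to\infty$ and $\varepsilon\to0$, we obtain

$$\limsup_{m\in\mathcal M}\frac{S_{M_m}}{\sqrt{2M_m\log m}}\ge\sigma\quad\text{a.s.}\tag{3.3}$$

By (2.2), $S_n/\sqrt n-S_{M_m}/\sqrt{M_m}\to0$ almost surely, uniformly in $n\in J_m$. Combine (2.5), (3.2) and (3.3), and let $K\to\infty$. □

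The vanishing and the finiteness of $\tau$ can be read from the modulus of continuity

$$\omega(\delta)^2=\sup_{0<u\le\delta}\int_0^{1-u}|B(t+u)-B(t)|^2\,dt.$$

**Theorem 3.2.** Let $B$ be bounded and measurable. Then $\limsup|Z_n(B)|/\sqrt{2\log\log n}=\sigma$ almost surely if and only if

$$\omega(\delta)^2=o\Big(\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big)\qquad(\delta\to0).\tag{3.4}$$

The upper limit is finite if and only if (3.4) holds with $O$ in place of $o$.

*Proof.* Summing over the dyadic intervals $I$ of length $2^{-j}$, we have

$$e_j=2^{j-1}\sum_I\int_I\int_I|B(s)-B(t)|^2\,ds\,dt\le\omega(2^{-j})^2.$$

In the other direction, $P_jB$ has fewer than $2^j$ jumps, so

$$\omega(4^{-j})\le2\sqrt{e_j}+2^{1-j/2}.$$

Thus (3.4) is equivalent to $e_j=o(j^{-1}\log j)$, and likewise with $O$. Apply Lemma 2.4(3) and Theorem 3.1. □

The last theorem gives the exact range in which (1.2) holds in maximal form.

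**Theorem 3.3.** Let $b_n\to\infty$ and $b_n=o(\sqrt n)$.

(1) If $\liminf b_n^2/\log n>0$, then for every bounded $B$ with $\sigma>0$ and every $r>0$,

$$\lim_{n\to\infty}\frac1{b_n^2}\log\mathbb P\Big(\max_{n\le k\le2n}|Z_k(B)|>rb_n\Big)=-\frac{r^2}{2\sigma^2}.$$

(2) If $\liminf b_n^2/\log n=0$, then there are a continuous $B$ and a deterministic subsequence along which $b_n^{-1}\max_{n\le k\le2n}Z_k(B)\to\infty$ almost surely. Along it, the probability in (1) tends to $1$ for every $r$.

*Proof.* (1) The lower bound follows from (1.2). For the upper bound we may pass to a subsequence on which $b_n^2/\log n$ has a limit in $(0,\infty]$. If the limit is infinite, apply Lemma 2.1 to $B-\int B$ and take a union bound over $k$.

Suppose that the limit is finite. The exceptional events in (2.4) can then be ignored at speed $b_n^2$. Take $x=Ab_n^2$ in Lemma 2.1 and (2.2), with $A$ arbitrarily large. Since $e_j\to0$, the second and third terms in (2.4) are $o(b_n)$ for all $k\in[n,2n]$, except with probability $O(ne^{-Ab_n^2})$.

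It remains to bound $\max_k|S_k(B)|/\sqrt k$. Cut $[n,2n]$ into a bounded number of intervals whose endpoints have ratio at most $1+\varepsilon$. Apply (2.2) on each, and let $\varepsilon\to0$.

(2) Take $K=100$. Choose $n_\nu\to\infty$ with $b_{n_\nu}^2/\log n_\nu\to0$, and choose $m_\nu$ so that $I_{m_\nu}$ contains at least half of $[n_\nu,2n_\nu]$. After thinning the sequence, we may assume that

$$m_{\nu+1}\ge20m_\nu,\qquad b_{n_\nu}\le4^{-\nu}\sqrt{m_\nu},$$

and we may choose $M_{m_\nu}$ so that $J_{m_\nu}\subset I_{m_\nu}\cap[n_\nu,2n_\nu]$. Put

$$B(t)=\sum_{\nu\ge1}2^{-\nu}\phi_{\lceil3m_\nu/2\rceil}(t),\qquad\phi_j(t)=\sin(2\pi2^jt).$$

These functions satisfy

$$P_j\phi_j=0,\qquad\|\phi_j-P_{j+i}\phi_j\|_\infty\le2\pi2^{-i}.\tag{3.5}$$

Let $m=m_\nu$ and $l=m-p$. By (3.5), the terms other than the $\nu$-th contribute $O(2^{-m/8})$ to $B^{\lfloor m/4\rfloor,4m}$. Also $2^{-\nu}\ge cm^{-1/4}$. Using (2.7) with $a=\lceil3m/2\rceil$, we get

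$$v_m\sim4^{-\nu}/2,\qquad\Gamma_l^2\ge(1-o(1))\,m4^{-\nu}/4.$$

By Lemma 2.8, $\max_{k\in J_m}W_k\ge2^{-\nu}\sqrt m/3$ for all large $\nu$, almost surely. The other terms in (2.5) are $O(\sqrt{\log m})$. Hence eventually

$$\max_{k\in J_m}Z_k(B)\ge2^{-\nu}\sqrt m/4\ge2^{\nu-2}b_{n_\nu}.\qquad\square$$

## 4. APPLICATIONS

### 4.1. A continuous weight with a nonclassical constant

**Proposition 4.1.** Let $B(t)=\sum_{\nu\ge1}a_\nu\sin(2\pi2^{4^\nu}t)$ with $\sum|a_\nu|<\infty$. Then

$$\tau=\frac12\limsup_{\nu\to\infty}\frac{2^\nu|a_\nu|}{\sqrt\nu}.$$

In particular, for $a_\nu=\sqrt\nu\,2^{-\nu}$, relation (1.2) holds with $\sigma=\sqrt2/3$, whereas

$$\limsup_{n\to\infty}\frac{Z_n(B)}{\sqrt{2\log\log n}}=\frac{\sqrt2}3+\frac12\quad\text{a.s.}$$

*Proof.* The quantity $\Gamma_m$ is a seminorm in $B$, bounded by $\sqrt m\,\|B^{m,2m}\|_2$. Let $4^\nu<2m\le4^{\nu+1}$. By (3.5), later terms of the series do not affect $\Gamma_m$, and earlier terms change it by $o(1)$. Replacing the $\nu$-th term by its image under $P_{4^\nu+2\nu}$ also changes it by $o(1)$.

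This image has norm $(1+o(1))|a_\nu|/\sqrt2$, and its levels lie in $(4^\nu,4^\nu+2\nu]$. Since $m>4^\nu/2$, Cauchy–Schwarz gives

$$\Gamma_m\le(1+o(1))\,2^{\nu-1}|a_\nu|+o(1).$$

For $m=4^\nu/2+\nu$, the first inequality in (2.7) with $a=4^\nu$ gives the matching lower bound. As $\log m\sim\nu\log4$, the formula for $\tau$ follows. In the special case, $\sigma^2=\frac12\sum\nu4^{-\nu}=\frac29$. □

Trimming does not remove the effect. Multiplying this $B$ by $1_{[1/4,3/4]}$ preserves continuity and halves every $d_j$, so both $\sigma$ and $\tau$ are divided by $\sqrt2$. The resulting statistic is a trimmed sum of the kind treated in [15, Theorem 3.2].

### 4.2. Weights with regularly decaying Haar coefficients

**Proposition 4.2.** If $B$ is bounded and $d_j\sim cj^{-2}\log j$ with $c>0$, then $\tau=\sqrt{2c}\,(\log2)^{3/2}$. Such weights exist for every $c>0$.

*Proof.* Suppose first that $d_j$ is nonincreasing on $(m,2m]$. The bound $x_j\le(1+x_j^2)/2$ and summation by parts show that $x_j\equiv1$ is optimal, so $\Gamma_m=\sum_{m<j\le2m}\sqrt{d_j}$. Since $\Gamma_m$ is monotone in each $d_j$, the hypothesis gives $\Gamma_m\sim\sqrt{c\log m}\,\log2$.

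For existence, take the Rademacher series with coefficients $j^{-1}\sqrt{\log j}$ and stop it when it leaves $[-A,A]$. The stopped sum is bounded. For large $A$, Kolmogorov's inequality shows that the set on which it is never stopped has measure $c_0>0$. Thus $d_j\sim c_0j^{-2}\log j$, and rescaling gives any $c$. □

### 4.3. Other coefficients and Gini's mean difference

The use of exact cell averages in (1.1) can be relaxed.

**Proposition 4.3.** Let $(\beta_{n,k})$ be a bounded array with

$$\frac1{n+1}\sum_{k=0}^n(\beta_{n,k}-B_{n,k})^2=o\Big(\frac{\log\log n}{\log n}\Big).$$

Then Theorems 3.1 and 3.2 remain true for $\sum_k\beta_{n,k}D_{n,k}$, centered at its mean.

*Proof.* Apply Lemma 2.1 to the difference of the coefficients, with $x=2\log n$, and use the Borel–Cantelli lemma. □

Gini's mean difference has $\beta_{n,k}=2k(n-k)/(n(n-1))$ and $B(t)=2t(1-t)$, and we recover its classical constant $1/\sqrt{45}$. By Theorem 3.2, the constant is also $\sigma$ for every Hölder continuous weight, even when its variation is infinite on every interval.
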